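# COMPETITIVE PAYOFFS OF THE CONTROLLED PROGRAMS THAT REPRESENT A GIVEN GAME

Claude

*Autonomous unpublished manuscript*

## Abstract

A controlled Pareto-programming problem determines a game without transferable utility and, inside its core, a set of competitive payoffs. We ask which sets occur among the convex programs that satisfy Slater's condition and have a given game. If the game is non-level, each open-and-closed piece of its core carries an integer index, and a piece of nonzero index contains a competitive payoff of every such program. For the game of a market with strictly increasing quasi-concave utilities, positive endowments and compact convex production sets, a converse holds. The whole core always occurs. The sets that occur are characterized by indices exactly if the game is strictly balanced, and up to an arbitrarily small subsidy in general. A parallel theorem, with the inner core in place of the core, holds for concave programs when the game has slack and a smooth, strictly convex frontier. Linear examples show that, under Slater's condition, the uniqueness half of a conjecture of Shapley and Shubik fails with three players, and that four-player games can force arbitrarily many equilibria.

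## 1. Introduction

This paper asks how much the game of a controlled programming problem reveals about its competitive equilibria. In the model of Dubey and Shapley [9], players control the resources on the right-hand side of a program, each coalition runs the program with its own resources, and the resulting game is totally balanced. The same data describe a market, whose competitive payoffs lie in the core. Dubey and Shapley postponed the study of these payoffs in programming terms, and they asked what survives a translation that preserves the characteristic function [9, Secs. 1 and 9].

With transferable utility, the game tells us nothing about the location of a competitive payoff except that it is in the core. Shapley and Shubik [20] showed that a totally balanced game has one representing market whose competitive payoffs fill the core, and another in which any chosen core point is the only one. They conjectured that both statements persist without transferable utility, with the "inner core" in place of the core. We shall see that in the multi-objective setting of [9, Sec. 11] the game carries more information, and that the additional information is topological.

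Call a set of payoff vectors a *competitive set* of a game if it is the full set of competitive payoffs of some program representing that game. Our programs always have convex inequality constraints and convex preferences, and satisfy Slater's condition. After the preliminaries of Secs. 2 and 3, we attach an integer to each open-and-closed piece of the core of a non-level game (Sec. 4, Theorem 1). It depends on the game alone, and every competitive set meets every piece for which it is not zero. Sec. 5 comments on the model.

The main result is a converse, stated in Sec. 6 (Theorem 2) and proved in Secs. 7 and 8. It concerns the game of a "standard" market, which has strictly increasing quasi-concave utilities, positive endowments and compact convex production sets. The whole core of such a game is a competitive set. If the game is also strictly balanced, its competitive sets are exactly the nonempty closed subsets of the core that can be approached from within each component of nonzero index of the strict core. Without strict balancedness we obtain a characterization up to an arbitrarily small subsidy to the grand coalition (Sec. 9, Theorem 3). The programs we construct use additional resources and need not themselves be standard markets.

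Sec. 10 treats concave objectives, the setting of the Shapley–Shubik conjecture, for games with slack and a smooth, strictly convex frontier (Theorem 4). Sec. 11 gives two linear examples. In the first, with three players and two resources, a point of the inner core is the sole competitive payoff of no representing program. In the second, with four players and $m\ge 2$ resources, every representing program has at least $m+1$ competitive payoffs.

The closest earlier work is that of Qin [17], who established both halves of the conjecture for a general class of production markets, and of Brangewitz and Gamp [6], who realized a large class of closed subsets of the inner core. The present paper differs from theirs in three ways. (1) Their markets need not allow free disposal or satisfy a constraint qualification, so an efficient allocation need not have supporting prices. We claim no contradiction with their statements, but our examples show that the uniqueness theorem depends on this latitude. (2) Our conditions are both necessary and sufficient. (3) We treat quasi-concave as well as concave objectives.

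Several of our tools are borrowed. The expenditure field of Sec. 4 comes from Negishi [15] and Arrow and Hahn [1], and the index of an equilibrium from Dierker [8]. Bludov and Musin [5] use a local index for components of the fractional core, in a study of its nonemptiness. That an index may be the only obstruction to prescribing equilibria or fixed points is a theme of Mas-Colell [13], Schirmer [19], and Govindan and Wilson [10]. The difficulty here is to move the equilibria without changing what any coalition can attain.

## 2. Notation

The set of players is $P=\{1,\dots,n\}$, with $n\ge2$. A *coalition* is a nonempty subset of $P$, and it is *proper* if it is not $P$. For $x\in\mathbb R^P$ we write $x^S$ for its restriction to $S$ and $x(S)$ for $\sum_{i\in S}x_i$. The relation $x\gg y$ means strict inequality in every coordinate, $\lambda\circ x$ is the vector $(\lambda_ix_i)$, and $\mathbf 1$ is a vector of ones. We put
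$$H=\{z\in\mathbb R^P: z(P)=0\},$$
and denote by $\pi$ the orthogonal projection onto $H$.

## 3. Games and Degrees

A *game* $V$ assigns to each coalition $S$ a set $V(S)=\Gamma_S-\mathbb R^S_+$, with $\Gamma_S\subset\mathbb R^S$ nonempty and compact. The distance between games $V$ and $V'$ is the least $\delta$ such that $V(S)-\delta\mathbf 1\subset V'(S)\subset V(S)+\delta\mathbf 1$ for all $S$. For $\lambda\in\mathbb R^P_+$, a transferable utility game is defined by
$$v_\lambda(S)=\max\{\lambda^S\cdot y: y\in V(S)\}.$$

A coalition $S$ *attains* $x$ if $x^S\in V(S)$, and *improves upon* $x$ if $x^S$ is interior to $V(S)$. Let $\Sigma$ be the boundary of $V(P)$. The *core* consists of the points of $\Sigma$ upon which no coalition improves; it is compact. The *strict core* consists of the points of $\Sigma$ that no proper coalition attains; it is open in $\Sigma$. The *inner core* consists of the $x\in V(P)$ such that $\lambda\circ x$ is in the core of $v_\lambda$ for some $\lambda\gg0$.

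Put $b_i=\max V(\{i\})$, and for $\varepsilon\ge0$ define the compact set
$$\Sigma_\varepsilon=\{x\in\Sigma: x\ge b-\varepsilon\mathbf 1\}.$$
Let $\Sigma^*$ be the set of $x\in\Sigma$ such that, for each player $k$, some $y\in V(P)$ has $y_i>x_i$ for all $i\ne k$. This set is open in $\Sigma$. We call $V$ *non-level* if $\Sigma_0\subset\Sigma^*$. In words, at an individually rational outcome each player has something to give up for the benefit of the others. In that case $\Sigma_\varepsilon\subset\Sigma^*$ for small $\varepsilon>0$.

A collection of coalitions is *balanced* if $\mathbf 1$ is a nonnegative combination of their indicator vectors. We call $V$ *strictly balanced* if no point of $\Sigma$ is attained by all members of a balanced collection of proper coalitions.

The map $\pi$ is a homeomorphism of $\Sigma$ onto $H$, and we use it to carry degree theory to $\Sigma$. A *field* on a subset of $\Sigma$ is an upper semicontinuous correspondence $Z$ with nonempty compact convex values in $H$. A *zero* is a point $x$ with $0\in Z(x)$. We need two standard results; see [7] for the first and [11] for the second.¹

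**Theorem A.** *The Brouwer degree extends to an integer $\deg(Z,O)$, defined for each field $Z$ with compact zero set on an open set $O$, with these properties.*

*(i) It is $0$ if $Z$ has no zero.*

*(ii) If disjoint open subsets $O_1,\dots,O_k$ of $O$ contain all the zeros, then $\deg(Z,O)=\sum_j\deg(Z,O_j)$.*

*(iii) If $\{(x,t)\in O\times[0,1]: 0\in(1-t)Z(x)+tZ'(x)\}$ is compact, then $\deg(Z,O)=\deg(Z',O)$.*

**Theorem B** (Hopf). *Let $R\subset\Sigma$ be open and connected, and let $f:R\to H$ be continuous with compact zero set. Given a nonempty open $R'\subset R$, one can alter $f$ on a compact subset of $R$, keeping it continuous, so that its zeros form a compact subset of $R'$. If $\deg(f,R)=0$, one can arrange that there are no zeros.*

## 4. The Index of a Programming Game

We use a separable form of the controlled Pareto-programming problem. There is a finite set $C$ of resources. Player $i$ controls a vector $a^i\in\mathbb R^C$ and has a set $X^i$ of *activities*. The activity $\xi$ uses resources $g^i(\xi)\in\mathbb R^C$ and gives him utility $u^i(\xi)$. Write $d^i=g^i-a^i$ for his net demand. The *$S$-problem* is

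$$\text{MAXIMIZE }\ (u^i(\xi^i):i\in S)\quad\text{subject to }\ \xi^i\in X^i\ \text{ and }\ \sum_{i\in S}d^i(\xi^i)\le0 .$$

By a *program* we always mean one that satisfies three conditions.

(I) Each $X^i$ is a convex subset of a Euclidean space, and each component of $g^i$ is convex.

(II) Each $u^i$ is continuous. If $u^i(\xi)\ge s$ and $u^i(\xi')>s$, then $u^i((1-t)\xi+t\xi')>s$ for $0<t\le1$.

(III) Some plan $(\xi^i)$ satisfies all constraints of the $P$-problem strictly.

The program is *concave* if every $u^i$ is concave. It *represents* $V$ if, for each $S$, the set $V(S)$ consists of the vectors that are $\le(u^i(\xi^i):i\in S)$ for some feasible plan of the $S$-problem.

A feasible plan of the $P$-problem is *competitive* at prices $q\in\mathbb R^C_+$ if, for each $i$, we have $q\cdot d^i(\xi^i)=0$ and $\xi^i$ maximizes $u^i$ subject to $q\cdot d^i\le0$. Its vector of utilities is a *competitive payoff*. Such a payoff is in the core, since each member of an improving coalition would incur a positive net cost. By adding up net costs, we also see that a point $x\in V(P)$ is a competitive payoff whenever some $q\ge 0$ satisfies, for all $i$ and $\xi\in X^i$,
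$$u^i(\xi)\ge x_i\Rightarrow q\cdot d^i(\xi)\ge0,\qquad u^i(\xi)>x_i\Rightarrow q\cdot d^i(\xi)>0. \tag{4.1}$$

A *piece* of the core is a subset that is both open and closed in the core.

**Theorem 1.** *Let $V$ be a non-level game that is represented by some program. Each piece $K$ of its core has an integer index $\operatorname{ind}K$, depending only on $V$. The index is additive over disjoint pieces, and the whole core has index $1$. If $\operatorname{ind}K\neq0$, then*

*(a) every program representing $V$ has a competitive payoff in $K$;*

*(b) for each $\delta>0$, every program representing a game sufficiently near $V$ has a competitive payoff within $\delta$ of $K$.*

A piece of nonzero index will be called *essential*.

**Lemma 1.** *To any program representing a game $V$ there corresponds a field $Z$ on $\Sigma^*$ with these properties.*

*(a) The zeros of $Z$ are the competitive payoffs in $\Sigma^*$, and (4.1) holds at their competitive prices.*

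*(b) If $z\in Z(x)$, then $z(S)\le0$ when $S$ attains $x$, and $z(S)<0$ when $S$ improves upon $x$.*

*(c) If the program is concave and $z\in Z(x)$, there is a $\mu\gg0$ with $\mu\cdot x=v_\mu(P)$ and $z(S)\le\mu^S\cdot x^S-v_\mu(S)$ for all $S$.*

*Proof.* For $x\in\Sigma^*$ and $q$ in the unit simplex of $\mathbb R^C$, put
$$e_i(q,x)=\inf\{q\cdot d^i(\xi): u^i(\xi)>x_i\}.$$
The set of such $\xi$ is nonempty because $x\in\Sigma^*$. So $e_i$ takes values in $[-\infty,\infty)$. It is concave in $q$ and upper semicontinuous in $(q,x)$. Mixing an activity with a little of one whose utility exceeds $x_i$, and using (I) and (II), we get
$$u^i(\xi)\ge x_i\ \Rightarrow\ q\cdot d^i(\xi)\ge e_i(q,x). \tag{4.2}$$
Hence $\sum_{i\in S}e_i(q,x)\le0$ whenever $S$ attains $x$, and in particular for $S=P$. Define
$$\Pi(x)=\Big\{q:\sum_{i\in P}e_i(q,x)=0\Big\},\qquad Z(x)=\{e(q,x):q\in\Pi(x)\}.$$

First we check that $Z$ is a field. The vectors that are $\ge\sum_i d^i(\xi^i)$ for some plan with all $u^i(\xi^i)>x_i$ form a nonempty convex set, which omits $0$ because $x\in\Sigma$. A separating hyperplane gives a member of $\Pi(x)$. The set $\Pi(x)$ is compact and convex, being the set of maximizers of $\sum_i e_i(\cdot,x)$. Fix a feasible plan $(\bar\xi^i)$ with all $u^i(\bar\xi^i)\ge x_i$. By (4.2),
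$$e_i(q,x)=q\cdot d^i(\bar\xi^i)\qquad\text{for }q\in\Pi(x). \tag{4.3}$$
So $Z(x)$ is a linear image of $\Pi(x)$.

Now let $x^k\to x$ in $\Sigma^*$ and $q^k\to q$, with $q^k\in\Pi(x^k)$. The vectors $e(q^k,x^k)$ lie in $H$ and are bounded above, so they are bounded. Any limit point $z$ satisfies $z\le e(q,x)$ and $z(P)=0\ge\sum_ie_i(q,x)$. Thus $z=e(q,x)\in Z(x)$, which proves upper semicontinuity.

Next fix $q\in\Pi(x)$ and $z=e(q,x)$. Let $J$ be the set of players having an activity of net cost less than $z_i$. By (III), $J$ is not empty. For $i\in J$,
$$u^i(\xi)>x_i\ \Rightarrow\ q\cdot d^i(\xi)>z_i, \tag{4.4}$$
since otherwise a small admixture of the cheaper activity would contradict the definition of $e_i$. Suppose some $k$ is not in $J$, and take a feasible plan giving every $i\ne k$ more than $x_i$. Each player's net cost is then at least $z_i$, strictly so in $J$. The total is positive, which is impossible. So $J=P$. (This is McKenzie's irreducibility argument [14].)

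Statement (b) now follows from (4.2) and (4.4). If $0\in Z(x)$, these two relations give (4.1), so $x$ is competitive. Conversely, let $x\in\Sigma^*$ be competitive at $q$. Then $q\ne0$, since better activities exist, and we may normalize it. All $e_i(q,x)$ are nonnegative and their sum is nonpositive, so $e(q,x)=0$. This proves (a).

For (c), consider the convex set of pairs $(s,r)$ such that $s\le u^i(\xi)$ and $r\ge q\cdot d^i(\xi)$ for some $\xi$. By (4.2) and (4.3), the pair $(x_i,z_i)$ is on its boundary. The set has points with $s$ on both sides of $x_i$, so a supporting line is not vertical. Thus, for some $\mu_i$,
$$q\cdot d^i(\xi)\ge z_i+\mu_i(s-x_i)\qquad\text{whenever }s\le u^i(\xi). \tag{4.5}$$
Letting $s\to-\infty$ shows that $\mu_i\ge0$, and $\mu_i\ne0$ because $i\in J$. Summing over a feasible plan for $S$ gives $z(S)\le\mu^S\cdot x^S-v_\mu(S)$. The case $S=P$ gives $\mu\cdot x=v_\mu(P)$. ∎

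*Proof of Theorem 1.* Call a field on $\Sigma^*$ *adapted* if $z(S)<0$ for each of its values $z$ at $x$ and each $S$ that improves upon $x$. This notion refers only to $V$. Adapted fields exist by Lemma 1, their zeros lie in the core, and convex combinations of them are adapted.

Given a piece $K$, choose an open $O\subset\Sigma^*$ that meets the core exactly in $K$, and put
$$\operatorname{ind}K=\deg(Z,O)$$
for an adapted $Z$. By Theorem A this is independent of $Z$ and $O$, and additive. Applying it to the field of a given program proves (a).

To find the index of the whole core, take $\varepsilon>0$ with $\Sigma_\varepsilon\subset\Sigma^*$, and let $O=\{x\in\Sigma:x\gg b-\varepsilon\mathbf 1\}$. The players can carry out their one-person plans side by side, so $b\in V(P)$. A boundary point $x$ of $O$ therefore differs from $b-\varepsilon\mathbf 1$, and it has $x_i=b_i-\varepsilon$ for some $i$. The $i$th coordinate is then negative both for $\pi(x-b)$ and for every $z\in Z(x)$. So $Z$ has the same degree on $O$ as $x\mapsto\pi(x-b)$. In the chart $\pi$ this map is a translation, and its zero lies in $O$. The degree is $1$.

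For (b), choose $O$ within $\delta/2$ of $K$, so that its closure lies in $\Sigma^*$ and meets the core only in $K$. Let a program with field $Z'$ represent $V'$. For $x\in\Sigma$, let $x'$ be the boundary point of $V'(P)$ with $\pi(x')=\pi(x)$. Then $x'\to x$ uniformly as $V'\to V$. By compactness, for $V'$ near $V$ the set $Z'(x')$ is defined for all $x$ in the closure of $O$. Likewise, for each boundary point $x$ of $O$, some one coalition improves upon $x$ in $V$ and upon $x'$ in $V'$. So $(1-t)Z(x)+tZ'(x')$ has no zero on the boundary of $O$, and $0\in Z'(x')$ for some $x\in O$. ∎

## 5. Discussion

**Remark 1. Markets as programs.** In a market with free disposal, an activity is a consumption bundle together with a production vector, $g^i$ is their difference, and $a^i$ is the endowment. Competitive plans are then Walrasian equilibria. With nonnegative orthants as consumption sets, (III) says only that all commodities can be made available together in positive amounts. So Theorem 1 applies to the usual convex economies whenever their games are non-level.

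**Remark 2. Duality in the concave case.** By (4.3) and (4.5),
$$\mu_ix_i-z_i=q\cdot a^i+\max_{\xi\in X^i}\,[\mu_iu^i(\xi)-q\cdot g^i(\xi)].$$
The right side pays player $i$ the shadow value of his resources plus the surplus on his own activities. This is the nonlinear form of the dual allocation of Owen [16] and of [9, Sec. 5], for the single objective $\sum_i\mu_iu^i$. The vector $z$ measures the side payments needed to reconcile that allocation with $x$. In programming terms, a payoff in $\Sigma^*$ is competitive exactly when some such dual allocation calls for no side payments.

## 6. The Competitive Sets of a Market Game

A *standard market* has a finite set $L$ of commodities and the following data.

(a) Each player has a continuous, quasi-concave utility $u^i$ on $\mathbb R^L_+$, strictly increasing in each commodity, with $u^i(0)=0$.

(b) Each player has an endowment $\omega^i\gg0$ and a compact convex production set $Y^i$ containing $0$.

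(c) A *subsidy* $\beta\in\mathbb R^L_+$ is available to the grand coalition only. The ordinary case is $\beta=0$.

This is a program.² To implement the subsidy, give each player one unit of a personal token, and let anyone run a process that turns $t$ units of every token into $t\beta$, for $0\le t\le 1$.

The game $V$ of a standard market has $b\gg0$. A player with positive utility holds a nonzero bundle, a little of which can be shared among the others. Hence
$$0\le x\le\theta,\quad x\ne\theta,\quad\theta\in V(P)\quad\Rightarrow\quad x\text{ is interior to }V(P). \tag{6.1}$$
In particular $V$ is non-level. The sets $V(S)$ need not be convex or smooth.

When $V$ is strictly balanced, the index can be refined. For each $x\in\Sigma$, Gordan's theorem of the alternative gives a $z\in H$ with $z(S)<0$ for all proper $S$ that attain $x$. The same $z$ serves near $x$. A partition of unity therefore yields a continuous $f:\Sigma\to H$ with
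$$f(x)(S)<0\quad\text{whenever the proper coalition }S\text{ attains }x. \tag{6.2}$$
The zeros of $f$ form a compact subset of the strict core. The *index* of a connected component $R$ of the strict core is $\deg(f,R)$. By Theorem A it does not depend on $f$. Only finitely many components have nonzero index; we call them *essential*. Their indices add up to $1$, since $f$ is adapted.

We say that $R$ *reaches* a nonempty set $A$ if $R$ contains a continuous path, parametrized by $[0,\infty)$, along which the distance to $A$ tends to $0$.

**Theorem 2.** *Let $V$ be the game of a standard market.*

*(a) The core of $V$ is a competitive set of $V$.*

*(b) Suppose that $V$ is strictly balanced. Then $A$ is a competitive set of $V$ if and only if $A$ is a nonempty closed subset of the core and every essential component of the strict core reaches $A$.*

Thus, in case (b), a compact subset of the strict core is a competitive set if and only if it meets every essential component. A point of the strict core can be made the unique competitive payoff if and only if its component is the only essential one.

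We begin by measuring how far a coalition is from attaining a point. Put $\Theta=\Sigma\cap\mathbb R^P_+$. For $q\gg0$ and $0\le s<\sup u^i$, let
$$m_i(q,s)=\min\{q\cdot c:u^i(c)\ge s\}.$$
This expenditure function is continuous, and strictly increasing in $s$. Let $W_S(q)$ be the greatest value at prices $q$ of a total supply available to $S$. Given $\eta\in(0,1)$, put $Q=[\eta,1/\eta]^L$ and define continuous functions on $\Theta$ by
$$\sigma_S(\theta)=\max_{q\in Q}\Big[\sum_{i\in S}m_i(q,\theta_i)-W_S(q)\Big]. \tag{6.3}$$

**Lemma 2.** *For all sufficiently small $\eta$, the following holds throughout $\Theta$. A coalition $S$ attains $\theta$ if and only if $\sigma_S(\theta)\le0$, and improves upon $\theta$ if and only if $\sigma_S(\theta)<0$. Moreover, for a given continuous $f$ satisfying (6.2), we have $f(\theta)(S)<\sigma_S(\theta)$ for all proper $S$.*

*Proof.* If $S$ attains $\theta$, the bracket in (6.3) is nonpositive for every $q$. If $S$ improves upon $\theta$, it is negative.

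For the converses, let $y\ge0$ be a boundary point of $V(S)$. By separation, there is a $q$ in the unit simplex such that $q\cdot\sum_Sc^i\ge W_S(q)$ whenever all $u^i(c^i)>y_i$. The pairs $(y,q)$ with this property form a compact set. By monotonicity the inequality also holds whenever all $u^i(c^i)\ge y_i$.

Each such $q$ is strictly positive. Indeed, feasible bundles attaining $y$ have total value $W_S(q)>0$, so some $q\cdot c^i$ is positive. If a commodity were free, we could add it to $c^i$ and then shrink the bundle, attaining $y$ more cheaply. By compactness, all these $q$ lie in $Q$ when $\eta$ is small.

Now suppose that $S$ does not improve upon $\theta$. As $0$ is interior to $V(S)$, some $y=r\theta^S$ with $0<r\le1$ is a boundary point. The corresponding $q$ gives $\sigma_S(\theta)\ge0$. If $S$ does not attain $\theta$, then $r<1$ and $\sigma_S(\theta)>0$.

Finally, the bracket in (6.3) is positively homogeneous in $q$. As $\eta\downarrow0$, therefore, $\sigma_S(\theta)$ increases to $0$ if $S$ attains $\theta$, and to $+\infty$ otherwise. So the open sets $\{\theta: f(\theta)(S)<\sigma_S(\theta)\}$ increase and cover the compact set $\Theta$, and one of them is all of $\Theta$. ∎

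We fix such an $\eta$. Note that $\sigma_P=0$.

## 7. Moving the Zeros of a Field

The next two lemmas will be used again in Sec. 10, so we list what they require. We are given a compact set $\Theta$ and an $\varepsilon>0$ with $\Sigma_\varepsilon\subset\Theta\subset\Sigma$ and $\Sigma_\varepsilon\subset\Sigma^*$. For each proper $S$ there is a continuous function $\sigma_S$ on $\Theta$, and $\sigma_{\{i\}}(x)<0$ when $x_i<b_i$. There is also a continuous $f:\Theta\to H$ with
$$f(x)(S)<\sigma_S(x)\quad\text{for all }x\in\Theta\text{ and all proper }S. \tag{7.1}$$
The set $U$ on which all these $\sigma_S$ are positive lies in $\Sigma_0$, is open in $\Sigma$, and contains the zeros of $f$. A component $R$ of $U$ is *essential* if $\deg(f,R)\ne0$.

Given a nonempty closed $A\subset\Theta$, put $U_0=U$, and for $m\ge1$ let $U_m$ consist of the points of $U$ at distance less than $1/m$ from $A$. Then $R$ reaches $A$ if and only if there is a chain
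$$R=R_0\supset R_1\supset R_2\supset\cdots,\qquad R_m\text{ a component of }U_m. \tag{7.2}$$
Given a path, take the components that contain its tails. Given a chain, choose a point in each $R_m$ and join it to the next one inside $R_m$.

**Lemma 3.** *Let $Z$ be a field on $\Sigma^*$ whose zero set $A$ is a nonempty compact subset of $\Sigma_0$. Suppose that $z(S)\le0$ whenever $x\in\Sigma_\varepsilon$, $z\in Z(x)$ and $\sigma_S(x)\le0$. Then every essential component reaches $A$.*

*Proof.* Put $Z_t=(1-t)Z+tf$ on $\Sigma_\varepsilon$. The pairs $(x,t)$ with $0\le t\le 1$ and $0\in Z_t(x)$ form a compact set. If $x\notin U$, some $\sigma_S(x)\le0$, and then for $t>0$ every value of $Z_t(x)$ has a negative sum over $S$. So the zeros of $Z_t$ lie in $U$ when $t>0$. By compactness there are numbers $1=t_0\ge t_1\ge\cdots$, all positive, such that these zeros lie in $U_m$ when $0<t\le t_m$.

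A component $R'$ of $U_m$ is open and closed in $U_m$. Hence $\deg(Z_t,R')$ is defined for $0<t\le t_m$, and by Theorem A(iii) it does not depend on $t$. If it is not zero, then Theorem A(ii), applied with $t\le t_{m+1}$, shows that $R'$ contains a component of $U_{m+1}$ of nonzero degree. Starting from an essential component, we obtain a chain (7.2). ∎

**Lemma 4.** *Let $A$ be a nonempty closed subset of $\Theta$ that is reached by every essential component. Then there is a continuous $h:\Theta\setminus A\to H\setminus\{0\}$ with $h(x)(S)\le\sigma_S(x)$ for all proper $S$.*

*Proof.* Only finitely many components of $U$ contain zeros of $f$. In those of degree $0$, remove the zeros by Theorem B. In each of the others take a chain (7.2) and apply Theorem B repeatedly. The $m$th step alters the map on a compact subset of $R_m$ and moves its zeros into $R_{m+1}$.

Each point outside $A$ has a neighborhood affected by only finitely many steps. The process therefore defines a continuous map $\tilde f$ on $\Theta\setminus A$ with no zeros. It agrees with $f$ outside a set $E\subset U$ that is closed in $\Theta\setminus A$.

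Let $\rho(x)$ be the largest $r\in[0,1]$ such that $r\tilde f(x)(S)\le\sigma_S(x)$ for all proper $S$. Outside $E$ we have $\rho=1$, by (7.1). On $U\setminus A$,
$$1/\rho(x)=\max\Big\{1,\ \max_S\ \tilde f(x)(S)/\sigma_S(x)\Big\}.$$
These two open sets cover $\Theta\setminus A$, so $\rho$ is positive and continuous. Take $h=\rho\tilde f$. ∎

## 8. Building the Program

We return to the standard market of Sec. 6. It remains to turn a prescribed field into a program with the same game and finitely many resources.

**Lemma 5.** *Let $G\subset\Theta\times H$ be compact, with every fibre $G(\theta)$ nonempty, and suppose that $w(S)\le\sigma_S(\theta)$ for all $(\theta,w)\in G$ and all $S$. Then*
$$\{\theta\in\Theta:0\in\operatorname{conv}G(\theta)\}$$
*is a competitive set of $V$.*

The idea is to enlarge the subsidy, so that the original commodities become free goods, and then to restore the frontier of $V(P)$ by means of new resources. A bundle of the new resources will be a function on a compact set $T$, and each point of $T$ will act as a price system.

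*Proof.* Let $T$ be the set of all $\tau=(\theta,w,(q^S)_S)$ such that $(\theta,w)\in G$ and, for every coalition $S$,
$$q^S\in Q,\qquad w(S)\le\sum_{i\in S}m_i(q^S,\theta_i)-W_S(q^S).$$
It is compact, and by (6.3) it projects onto $G$. Regard $w_i$, $q^S_j$ and $m_i(q^S,\theta_i)$ as functions on $T$, and let $F$ be the space of polynomials of degree at most two in these functions. Then $F$ is finite-dimensional. Since it contains the constants, it has a basis of strictly positive functions.

Let $B\subset\mathbb R^L_+$ be a compact set containing every consumption bundle that occurs in a feasible plan of any coalition. For $c\in B$ define $r_i^S[c]\in F$ by
$$r_i^S[c](\tau)=q^S\cdot c-m_i(q^S,\theta_i).$$
If the bundles $c^i$ are feasible for $S$, the definition of $T$ gives
$$\sum_{i\in S}\big(w_i+r^S_i[c^i]\big)\le0\quad\text{on }T. \tag{8.1}$$
Choose $\kappa>0$ so that always $\kappa|r^S_i[c]|\le\frac12$. Then $r-\kappa r^2$ has the sign of $r$, for every value $r$ of these functions.

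*The new utilities.* Consider all pairs
$$(\alpha,s)=(r-\kappa r^2,\ u^i(c)-\theta_i),\qquad r=r_i^S[c](\tau),$$
as $i$, $S$, $c\in B$ and $\tau\in T$ vary. They form a compact set, in which $s\ge0$ implies $\alpha\ge0$, and $s>0$ implies $\alpha>0$. Hence there is a continuous, strictly increasing $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$ and $\psi(\alpha)\ge s$ for all these pairs.

To see this, let $\chi(\alpha)$ be the maximum of $-1$ and all $s$ occurring in pairs $(\alpha',s)$ with $\alpha'\le\alpha$. This function is bounded and nondecreasing, it is negative for $\alpha<0$, and its positive part $\chi^+$ tends to $0$ as $\alpha\downarrow0$. We may take
$$\psi(\alpha)=\alpha+\int_1^2\chi^+(t\alpha)\,dt\quad(\alpha\ge0),\qquad \psi(\alpha)=2(1-e^\alpha)\int_{1/2}^1\chi(t\alpha)\,dt\quad(\alpha<0).$$

For $\varphi\in F$ define
$$\bar u^i(\varphi)=\min_{\tau\in T}\big[\theta_i+\psi(\varphi(\tau)-w_i)\big].$$
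Each bracket is a strictly increasing function of a linear functional of $\varphi$, and $T$ is compact. So $\bar u^i$ is quasi-concave and satisfies (II). By construction, for $c\in B$,
$$\varphi\ge w_i+r_i^S[c]-\kappa\, r_i^S[c]^2\ \text{ on }T\quad\Rightarrow\quad\bar u^i(\varphi)\ge u^i(c), \tag{8.2}$$
and for each $\tau\in T$,
$$\bar u^i(\varphi)\ge\theta_i\Rightarrow\varphi(\tau)\ge w_i,\qquad \bar u^i(\varphi)>\theta_i\Rightarrow\varphi(\tau)>w_i. \tag{8.3}$$

*The program.* Player $i$ chooses two things. The first is an activity of the given market with its subsidy raised to $\beta+\mathbf 1$; let $c^i$ be his consumption. The second is a function $\varphi^i\in F$ with $\bar u^i(\varphi^i)\ge0$. His utility is
$$\min\{u^i(c^i),\ \bar u^i(\varphi^i)\}.$$
(Taking a minimum to intersect two market games is a device from [4].) The *old* constraints are those of the enlarged market. The *new* constraints require every coordinate of $\sum_{i\in S}\varphi^i$, in the positive basis, to be nonpositive. They hold if this sum is the zero function, and they imply that it is nonpositive on $T$. Conditions (I) and (II) are clear.

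*The program represents $V$.* Take a feasible plan for $S$ in the given market, and put $\varphi^i=w_i+r^S_i[c^i]$. By (8.1), we can add a nonnegative member of $F$ to one of these functions so that they sum to zero. By (8.2), each player still has utility $u^i(c^i)$. So $S$ attains all of $V(S)$.

The same step verifies (III). Apply it with $S=P$ and $c^i=\omega^i$, so that all $\bar u^i(\varphi^i)>0$. Then lower every coordinate of the $\varphi^i$ slightly, and let nobody consume or produce.

A proper coalition has no access to the subsidy, so it attains nothing beyond $V(S)$. Suppose that $P$ had a feasible plan with utility vector $y\notin V(P)$. As $y\ge0$, some $\theta=ry$ with $0<r<1$ lies in $\Theta$. At any $\tau$ over $\theta$, (8.3) gives $\sum_i\varphi^i(\tau)>w(P)=0$, a contradiction.

*The competitive payoffs.* Suppose that $0\in\operatorname{conv}G(x)$. Choose a probability measure on finitely many points of $T$ over $x$ under which $w$ has mean $0$. Price each new resource at the mean of its basis function, and each old resource at $0$. The net cost of an activity is then the mean of $\varphi^i$. So (8.3) gives (4.1), and $x$ is competitive.

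Conversely, let $x$ be competitive. It is in the core, hence in $\Theta\cap\Sigma^*$, and its prices satisfy (4.1) by Lemma 1. The prices of the new resources define a linear functional $\ell$ on $F$. Take bundles $c^i$, feasible for $P$ in the given market, with $u^i(c^i)\ge x_i$. Put
$$r_i=r_i^P[c^i],\qquad\zeta^i=w_i+r_i-\kappa r_i^2,\qquad\zeta^0=-\sum_{i\in P}\zeta^i .$$
By (8.1),
$$\zeta^0\ge\kappa\sum_i r_i^2\ge0. \tag{8.4}$$

By running the subsidy process at a level slightly below $1$, the enlarged market can supply the $c^i$ with every old constraint slack. Combine this plan with the functions $\zeta^1+\zeta^0,\zeta^2,\dots,\zeta^n$, which sum to zero. By (8.2) each player gets at least $x_i$, so by (4.1) each has nonnegative net cost. Adding up, we find that all the old prices are zero, and that
$$\ell(\zeta^1+\zeta^0)=\ell(\zeta^2)=\dots=\ell(\zeta^n)=0 .$$
Also $\ell\ne0$, since the prices are not all zero.

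By (8.2) and (4.1), $\ell$ is nonnegative on every member of $F$ that is $\ge\zeta^1$. Applying this to $\zeta^1+\zeta^0+\varphi$ shows that $\ell(\varphi)\ge0$ for all $\varphi\ge0$ in $F$. Applying it to $\zeta^1$ then shows that $\ell(\zeta^1)=\ell(\zeta^0)=0$.

As $F$ contains the constants, the Hahn–Banach and Riesz theorems represent $\ell$ by a nonzero positive measure on $T$. By (8.4), every $r_i$ vanishes on its support. There $\theta_i\ge u^i(c^i)\ge x_i$ for all $i$, so $\theta=x$ by (6.1); and there also $\zeta^i=w_i$. The measure is thus carried by points over $x$, and $w$ has integral $0$. Hence $0\in\operatorname{conv}G(x)$. ∎

*Proof of Theorem 2.* (a) Let $G$ consist of all $(\theta,w)\in\Theta\times H$ with $w(S)\le\sigma_S(\theta)$ for every $S$. It is compact, because the $w_i$ are bounded above and sum to zero. Its fibres are convex. They are nonempty: if $q$ achieves the maximum $\sigma_P(\theta)=0$, we may take
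$$w_i=m_i(q,\theta_i)-W_{\{i\}}(q)-q\cdot\beta/n .$$
By Lemma 2, $0\in G(\theta)$ exactly when $\theta$ is in the core. Apply Lemma 5.

(b) By Lemma 2 the requirements of Sec. 7 are met, with $U$ equal to the strict core. Suppose that $A$ is a competitive set. It is the zero set of the field of Lemma 1, so it is a closed subset of the core, and it is nonempty by Theorem 1. Lemmas 1(b) and 2 supply the hypothesis of Lemma 3. So every essential component reaches $A$.

Conversely, given $A$, take $h$ from Lemma 4. Let $G$ be the closure of the graph of $h$, together with $A\times\{0\}$. This is a closed subset of the compact set used in (a). Its fibre is the single nonzero vector $h(\theta)$ if $\theta\notin A$, and contains $0$ if $\theta\in A$. By Lemma 5, $A$ is a competitive set. ∎

## 9. Dropping Strict Balancedness

Let $V$ be the game of any standard market, and let $V^\delta$ be the game obtained by adding $\delta\mathbf 1$ to the subsidy, where $\delta>0$. The two games agree on proper coalitions, and $V(P)$ lies in the interior of $V^\delta(P)$. By compactness, $V^\delta\to V$ as $\delta\downarrow0$. For $x\in\Sigma$ let $x^\delta$ be the boundary point of $V^\delta(P)$ with $\pi(x^\delta)=\pi(x)$, so that $x^\delta\gg x$.

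**Theorem 3.** *Let $V$ be the game of a standard market, and $A$ a nonempty closed subset of its core. The following are equivalent.*

*(i) $A$ meets every essential piece of the core.*

*(ii) For all sufficiently small $\delta>0$, the set $\{x^\delta:x\in A\}$ is a competitive set of $V^\delta$.*

*(iii) $A$ is a Hausdorff limit of competitive sets of games that converge to $V$.*

*Proof.* Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 1(b). Assume (i).

If all members of a balanced collection of proper coalitions attain a point, then averaging their plans with the balancing weights shows that the point is in $V(P)$; this is the argument of [18] and [9, Sec. 11]. So $V^\delta$ is strictly balanced. Let $f$ satisfy (6.2) for $V^\delta$, and let $Z$ be adapted to $V$.

Let $U$ be the set of $x\in\Sigma$ such that $x^\delta$ is in the strict core of $V^\delta$. Fix $\varepsilon>0$ with $\Sigma_\varepsilon\subset\Sigma^*$. For small $\delta$ we have $U\subset\Sigma_\varepsilon$. If $x\notin U$, some proper coalition attains $x^\delta$, and so improves upon $x$. It follows that $U$ contains the core of $V$, and that all zeros of $(1-t)Z(x)+tf(x^\delta)$ in $\Sigma_\varepsilon$ lie in $U$.

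Hence each component $R$ of $U$ meets the core of $V$ in a piece $K$, and by Theorem A the corresponding component for $V^\delta$ has index $\deg(Z,R)=\operatorname{ind}K$. By (i), the image of $A$ is a compact subset of the strict core of $V^\delta$ that meets every essential component. Theorem 2(b) gives (ii). ∎

## 10. The Concave Case

We now allow only concave programs. The hypotheses can be placed directly on the game.

(IV) Each $V(S)$ is convex, and $v_\lambda$ is totally balanced for every $\lambda\ge0$; that is, all its subgames have nonempty cores.

(V) For some $\varepsilon>0$, each $x\in\Sigma_\varepsilon$ has exactly one normal $\lambda(x)$ in the unit simplex $\Delta$, and is the only point of $V(P)$ that maximizes $\lambda(x)\cdot y$.

(VI) For each $x\in\Sigma_\varepsilon$, the core of $v_{\lambda(x)}$ has a point at which the inequalities of all proper coalitions are strict.

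Condition (IV) is Billera's condition for the games of concave markets [3], and (VI) is a form of Mas-Colell's "slack" [12]. Condition (V) forces $\lambda(x)\gg0$. It also makes $V$ non-level, since by separation a boundary point of a convex $V(P)$ is in $\Sigma^*$ exactly when all its normals are strictly positive. Every non-level game satisfying (IV) is a limit of games satisfying (IV)–(VI): replace the convex hull of $\Gamma_P$ by a slightly larger smooth, strictly convex body containing it in its interior.

On $\Theta=\Sigma_\varepsilon$ put
$$\sigma_S(x)=\lambda(x)^S\cdot x^S-v_{\lambda(x)}(S).$$
These functions are continuous, and the inner core is the set where all are nonnegative. Call the set where they are positive for all proper $S$ the *strict inner core*.

If $\gamma$ is the point provided by (VI), the vector $\lambda(x)\circ x-\gamma$ lies in $H$ and satisfies (7.1) at $x$, hence near $x$. A partition of unity gives an $f$ satisfying (7.1) everywhere. So Sec. 7 applies, with $U$ the strict inner core. By Theorem A, the essential components do not depend on $f$.

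**Theorem 4.** *Suppose that $V$ satisfies (IV)–(VI). Then $A$ is the set of competitive payoffs of some concave program representing $V$ if and only if $A$ is a nonempty closed subset of the inner core and every essential component of the strict inner core reaches $A$.*

*Proof.* Let a concave program represent $V$, with field $Z$. In Lemma 1(c), $\mu$ must be a positive multiple of $\lambda(x)$. So each $z\in Z(x)$, for $x\in\Sigma_\varepsilon$, satisfies $z(S)\le k\sigma_S(x)$ for some $k>0$ and all $S$. The zeros of $Z$ therefore form a closed subset of the inner core, nonempty by Theorem 1, and Lemma 3 applies.

For the converse, take $h$ from Lemma 4. Translate the utilities so that every $\Gamma_S$ is strictly positive. Put
$$\Omega=\{x\in\Sigma:x\gg b-\varepsilon\mathbf 1\}\setminus A.$$
If $\lambda^k\to\lambda(x)$ with $x\in\Omega$, then maximizers of $\lambda^k$ in $\Gamma_P$ converge to $x$, by (V). So $x\mapsto\lambda(x)$ maps $\Omega$ homeomorphically onto an open subset of $\Delta$.

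Start with all pairs $(\lambda,\gamma)\in\Delta\times\mathbb R^P$ such that $\gamma(S)\ge v_\lambda(S)$ for every $S$. Delete those for which, for some $x\in\Omega$,
$$\lambda=\lambda(x),\qquad\gamma(P)<v_\lambda(P)+1,\qquad\gamma\ne\lambda\circ x-h(x).$$
The remaining set $D$ is closed, and $\gamma\ge0$ on it. For every $\lambda\in\Delta$ and every $S$,
$$\min\{\gamma(S):(\lambda,\gamma)\in D\}=v_\lambda(S). \tag{10.1}$$
For proper $S$, take a core point of the subgame on $S$ and make the other coordinates large. For $S=P$, take $\lambda\circ x-h(x)$ if $\lambda=\lambda(x)$ with $x\in\Omega$, and any core point of $v_\lambda$ otherwise.

As in the direct markets of [3, 20], there will be $n$ kinds of labor and $n$ personal goods. The technology is the convex cone
$$Y=\{(t,y)\in\mathbb R^P_+\times\mathbb R^P_+:\lambda\cdot y\le\gamma\cdot t\ \text{ for all }(\lambda,\gamma)\in D\},$$
where $t$ is labor input and $y$ is output. Player $i$ controls one unit of labor $i$. He chooses a point of $Y$ and an amount $s\ge0$ of good $i$ to consume, and his utility is $s$.

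A coalition $S$ can supply the amounts $s^S\ge0$ exactly when $\lambda^S\cdot s^S\le\gamma(S)$ throughout $D$. By (10.1) and convexity, this concave program represents $V$. Producing at $\frac12(\mathbf 1,b)$ and consuming nothing verifies (III).

Let $x\in A$ and $\lambda=\lambda(x)$. Then $(\lambda,\lambda\circ x)\in D$. With wages $\lambda\circ x$ and goods prices $\lambda$, any activity giving player $i$ utility $s$ has net cost at least $\lambda_i(s-x_i)$. So (4.1) holds, and $x$ is competitive.

Suppose that some $x\notin A$ were competitive, with wages $\gamma'$ and goods prices $\lambda'$. It is in the core, so $x\in\Omega$. Optimality of the players' choices requires that $\lambda'\gg0$, that no point of $Y$ be profitable, and that $\gamma'\le\lambda'\circ x$. We exhibit a profitable point; it amounts to a blocking fuzzy coalition in the sense of Aubin [2]. Put $z=h(x)\neq0$ and
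$$t=\mathbf 1-\delta z,\qquad y=t\circ x+\tfrac12\delta|z|^2\mathbf 1 .$$
For $(\lambda,\gamma)\in D$,
$$\gamma\cdot t-\lambda\cdot y=\big[\gamma(P)-\lambda\cdot x\big]+\delta\big[z\cdot(\lambda\circ x-\gamma)-\tfrac12|z|^2\big].$$
The first bracket is nonnegative on $D$ and vanishes only at $(\lambda(x),\lambda(x)\circ x-z)$. On an open neighborhood of that pair the second bracket is positive. On the rest of $D$ the first bracket is at least a positive multiple of $1+|\gamma|$, because $D$ is closed and $\gamma\ge0$, while the second is bounded in absolute value by a multiple of $1+|\gamma|$. So $(t,y)\in Y$ for small $\delta>0$. But
$$\lambda'\cdot y>\lambda'\cdot(t\circ x)\ge\gamma'\cdot t,$$
a contradiction. ∎

## 11. Two Linear Examples

Both examples are exchange markets with fixed-proportion utilities. For each resource $k$ we choose $\lambda^k\gg0$ and $x^k\gg0$ in $\mathbb R^P$. Player $i$ needs $\lambda_i^k$ units of resource $k$ per unit of utility, and he controls $\lambda^k_ix^k_i$ units. The $S$-problem is

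$$\text{MAXIMIZE }\ x^S\quad\text{subject to }\ x^S\ge0\ \text{ and }\ \sum_{i\in S}\lambda_i^k(x_i-x_i^k)\le0\ \text{ for all }k.$$

This is a concave program, and its game is non-level because $b\gg0$. If $x^k$ is feasible for $P$, it is competitive with only resource $k$ priced, and so it lies in the inner core.

Suppose that $x^k$ satisfies the other constraints of the $P$-problem strictly and is isolated in the core. Then its index is $1$. Indeed, by (4.3), near $x^k$ the field is $Z(x)=\{\lambda^k\circ(x-x^k)\}$. Its inner product with $\pi(x-x^k)$ is $\sum_i\lambda^k_i(x_i-x_i^k)^2$, which is positive for $x\ne x^k$. So the two maps have the same degree.

### (I) An Inner Core Point That Cannot Be Made Unique

Take three players and two resources, with
$$\lambda^1=(1,2,2),\quad x^1=(1,2,2),\qquad\lambda^2=(3,1,1),\quad x^2=(2,1,1).$$
Then $b=(1,1,1)$, and the constraints for $P$ are
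$$x_1+2x_2+2x_3\le9,\qquad3x_1+x_2+x_3\le8 .$$
Both $x^1$ and $x^2$ are feasible, so both are in the inner core.

The only core point with $x_1\ge2$ is $x^2$. There is none with $\frac32<x_1<2$. For if, say, $x_2\le x_3$, then $x_2\le(8-3x_1)/2$. This gives $x_1+2x_2<5$ and $3x_1+x_2<7$, so $\{1,2\}$ improves upon $x$. Hence $\{x^2\}$ is a piece of index $1$.

By Theorem 1, *every* program representing this game has $(2,1,1)$ as a competitive payoff. So the inner core point $(1,2,2)$ is never the only one. The uniqueness half of the Shapley–Shubik conjecture is thus false for markets satisfying (I)–(III).

This conclusion can be checked without degrees. The coalitions $\{2\}$, $\{1,3\}$, $\{3\}$ and $\{1,2\}$ all attain $x^2$, so Lemma 1(b) forces $Z(x^2)=\{0\}$. What the index adds is that a competitive payoff stays near $x^2$ when the game is perturbed.

Condition (III) cannot be dropped. Add a third resource that nobody owns, and let any player save $\sqrt\nu$ units of resource 2 by using $\nu\ge0$ units of it. The game is unchanged. But no price for the new resource is compatible with a positive price for resource 2, and $x^1$ becomes the only competitive payoff.

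### (II) Games That Force Many Equilibria

Take four players and $m\ge2$ resources, and put $M=3^{m+1}$. For $k=1,\dots,m$ let
$$\lambda^k=(3^k,\ 3^k,\ 3^{-k},\ 3^{-k}),\qquad x^k=(M-3^{-k},\ M-3^{-k},\ M-3^k,\ M-3^k).$$
At $x^k$, the net demand for resource $j\ne k$ is $1-3^{j-k}$ for players 1 and 2, and $1-3^{k-j}$ for players 3 and 4. One of these numbers is at most $-2$ and the other is less than $1$. So every coalition containing both types of player attains $x^k$ with all constraints other than the $k$th slack.

If $x\in\Sigma$ is near $x^k$ and different from it, then $\lambda^k\cdot(x-x^k)=0$. So $x_i>x_i^k$ for some $i$, and $P\setminus\{i\}$ improves upon $x$. Each $x^k$ is therefore an isolated core point of index $1$. The rest of the core is a piece of index $1-m\ne0$.

By Theorem 1, every program representing this game, or any game sufficiently near it, has at least $m+1$ competitive payoffs, whatever its resources, technology and utilities.

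## Footnotes

1. Theorem B follows from the usual form of Hopf's theorem. Approximate $f$ near its zero set by a smooth map having $0$ as a regular value; this leaves finitely many zeros. Compose with a compactly supported homeomorphism of $R$ so as to bring them into an open ball whose closure is in $R'$. Alterations on a compact set do not change the degree. If it is $0$, the values on the boundary of the ball extend inward without zeros.

2. To check (II), it is enough to treat $u^i(c)=s<u^i(c')$, where necessarily $c'\ne0$. A proper mixture of $c$ and $c'$ is also a mixture of $c+\varepsilon c'$ and $(1-\varepsilon')c'$, for suitable small $\varepsilon,\varepsilon'>0$. Both of these have utility above $s$.
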